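\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathsf{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
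\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{How Slowly Can Traffic Be Steered in O-RAN?\\ A Cube-Root Law for the Flow-Split Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traffic steering in an open radio access network (O-RAN) divides each data-flow among several radio units (RUs). Learning-based schemes move this flow-split in small steps and shrink the steps to make the learner converge. In this paper, we determine what small steps cost in backlog. For a network at load $1-\eps$ whose split moves by at most $\eta$ per frame, we compare the best achievable mean backlog with that of one queue pooling all RUs. We obtain three results: $i$) every policy, even one that knows all future traffic and channels, has an excess backlog of order at least $\min\{\eta^{-1/3},1/\eps\}$, up to an additive constant; for causal policies with average step $\eta$, the order is $\min\{\sqrt{\eps/\eta},1/\eps\}$; $ii$) one linear algorithm, whose learning rate decreases with the backlog instead of with time, attains both orders, with an additional $\mathcal{O}(\eps^{-2/3})$ term if the rate regions are curved; and $iii$) the pooling gain is fully achievable in heavy traffic if and only if $\eta/\eps^3\to\infty$, and it is entirely lost if $\eta/\eps^3\to0$. In particular, a learner with vanishing steps cannot beat the best fixed split in heavy traffic, whatever its reward and scheduler. With $J$ RUs, this can multiply the delay by $J$.
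\end{abstract}

\section{Introduction}
Multi-connectivity lets a user receive one data-flow through several radio units (RUs). Its benefit for delay comes from \emph{resource pooling}. If traffic is moved away from an RU that has fallen behind, no RU idles while the others have much work left, and the network behaves like one fast server. In an open radio access network (O-RAN), the decision to move traffic is made by a RAN intelligent controller (RIC), and it evolves much more slowly than the scheduling of radio resources.

Nguyen \textit{et al.} \cite{Nguyen} built a framework for joint flow-split distribution, congestion control and scheduling (JFCS) on this separation. Their scheduler acts in every time-slot. Their flow-split $\bbeta[t]$ is produced once per frame by a reinforcement learning (RL) procedure, whose last step is
\begin{equation}\label{eq:RL}
\bbeta[t]=\bbeta[t-1]+\eta_\beta[t]\bigl(\mathbf f[t]-\bbeta[t-1]\bigr).
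\end{equation}
Here $\mathbf f[t]$ is a target split computed from estimated regrets. The learning rate $\eta_\beta[t]$ is required to vanish, and equals $(t+1)^{-0.6}$ in their experiments.

\subsection{Motivation}
The analysis in \cite{Nguyen} trades delay against utility through the scaling factor of the congestion controller. The learning rate appears only in the convergence conditions. However, \eqref{eq:RL} is also a speed limit: whatever the target, no entry of the split moves by more than $\eta_\beta[t]$ in one frame. Fading keeps creating imbalance between the RUs after all statistics have been learned. A slow split may fail to remove it in time, and a scheduler at one RU cannot serve data stored at another.

\subsection{Main Contributions}
This leads to the following question: \textit{How slowly can the flow-split move before multi-connectivity stops pooling the RUs, and how much backlog does each speed cost?} We answer it over all steering and scheduling policies for RUs on orthogonal bands, as in the zero-forcing beamforming (ZFBF) design of \cite{Nguyen}. With load $1-\eps$ and speed budget $\eta$, the contributions are as follows.
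\begin{itemize}
\item We prove a lower bound on the backlog in excess of the pooled queue, for a budget on any moment of the step. Under a hard limit its order is $\min\{\eta^{-1/3},1/\eps\}$, and perfect prediction does not reduce this order.
\item We give one algorithm that matches the bound for all moments, without logarithmic factors. For curved rate regions it matches whenever the bound is at least of order $\eps^{-2/3}$, which under a hard limit means $\eta\le\eps^2$.
\item We show that the transition occurs at $\eta\asymp\eps^3$ and find the exact heavy-traffic constant on each side. For the learning rate used in \cite{Nguyen}, the excess backlog at frame $t\ge\eps^{-2}$ is at least of order $\min\{t^{1/5},1/\eps\}$.
\end{itemize}

\subsection{Paper Organization and Mathematical Notation}
Section \ref{sec:RW} reviews earlier work, and Section \ref{sec:model} states the model and the problem. Section \ref{sec:alg} describes the algorithm. The main results are in Section \ref{sec:perf}, followed by an example in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}. The longer proofs are in the appendices.

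\textit{Mathematical notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, $\mathbb I\{\cdot\}$ is an indicator and $[x]^+=\max\{x,0\}$. For a process $g$, we put $\av{g}_T\triangleq\frac1T\sum_{t=0}^{T-1}\E\{g[t]\}$. The positive constants $c,C$ may change from line to line. They depend on the network, but never on $\eps$, $\eta$, the moment $p$, the time or the policy.

\section{Related Work}\label{sec:RW}
The update \eqref{eq:RL} comes from multi-timescale learning in games \cite{Bennis}, and related schemes have been used for path selection in \cite{Vu}. Traffic prediction has also been proposed as a basis for steering \cite{Kaveh}. These works design particular controllers and do not bound the performance of all slow ones.

Resource pooling under join-the-shortest-queue (JSQ) goes back to Foschini and Salz \cite{Foschini}. Eryilmaz and Srikant \cite{ES} proved it in steady state by a drift method. We use their pooled benchmark and their identity for the squared total backlog. Hurtado-Lange \textit{et al.} \cite{HVM} showed that JSQ is within $\mathcal O(\log(1/\eps))$ of the benchmark. JSQ can redirect the whole flow in a single step.

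The closest works weaken the \emph{amplitude} of the control. Zhou \textit{et al.} \cite{Zhou} kept heavy-traffic optimality with a vanishing preference for short queues. Banerjee \textit{et al.} \cite{BBE} showed that a rank-based bias of order $\eps$ gives partial pooling, which becomes complete as the multiple of $\eps$ grows. He \textit{et al.} \cite{He} used a small bias to suppress oscillations caused by travel delays. In these schemes the bias jumps when the ranking changes. A bias of order $\eps$, spread over the relaxation time $\eps^{-2}$, suggests the speed $\eps^3$. This scaling argument gives neither a bound over all policies nor the size of the excess backlog.

Other studies restrict the \emph{information} of the controller, through sparse messages \cite{MK} or delays \cite{AL}, or charge for changing the schedule \cite{WMJ}. Our controller has full information. Future information can sharply reduce delay in admission control \cite{SSX}, whereas our lower bound for a hard speed limit survives it. We are not aware of an earlier tight tradeoff between backlog and the speed of a flow-split.

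\section{Network Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
There are $K\ge1$ data-flows and $J\ge2$ RUs. Flow $k$ may use the RUs in a set $\mathcal P_k$. Each of the $N$ pairs $(k,j)$ with $j\in\mathcal P_k$ is a \emph{path}, and sums over $k$ or $j$ run over existing paths. A flow-split is a vector $\bbeta=[\beta_k^j]\ge0$ with $\sum_j\beta_k^j=1$ for all $k$. The set of flow-splits is $\cB$. Frames are indexed by $t=0,1,\dots$

\subsubsection{Channel and Traffic Model}
In frame $t$, RU $j$ chooses a service vector $\br^j[t]=[r_k^j[t]]_k$ from a random rate region $\cC_j[t]$. This is a compact, convex and downward closed subset of the nonnegative orthant. Its largest sum rate is $R_j[t]\triangleq\max_{\br\in\cC_j[t]}\sum_kr_k$, with mean $\bar R_j$. The achievable mean service vectors form a compact convex set $\bar\cC_j$.

Flow $k$ brings $\rho A_k[t]$ units of data, where $\E\{A_k[t]\}=\bar A_k$, $\rho=1-\eps$ and $0<\eps\le1/2$. As usual, data are measured in workload units: each flow is weighted by the corresponding coordinate of the normal to the capacity region at $[\bar A_k]_k$.

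\begin{assumption}\label{as:1}
The sequences $([A_k[t]]_k)_t$ and $([\cC_j[t]]_j)_t$ are i.i.d.\ and independent of each other. Moreover, $\sum_kA_k[t]+\sum_jR_j[t]\le B$, $\sum_k\bar A_k=\sum_j\bar R_j=1$, and the covariance matrix of $[R_j[t]]_j$ is nonsingular.
\end{assumption}

\begin{assumption}\label{as:2}
The network can be pooled, in the following sense.
\begin{itemize}
\item The bipartite graph of paths is connected, and there are $\mu_k^j>0$ with $\sum_j\mu_k^j=\bar A_k$ and $\sum_k\mu_k^j=\bar R_j$.
\item There is a curvature constant $\chi\ge0$ such that, for each RU $j$ and all sufficiently small $\bv$ with $\sum_kv_k=0$, some scheduling rule, measurable in $(\bv,\cC_j[t])$, has mean service $\bmu^j+\bv-\chi\|\bv\|^2\one$.
\end{itemize}
\end{assumption}

\begin{remark}
The second condition holds with $\chi=0$ if $K=1$, or if each RU can divide $R_j[t]$ freely among its flows. It holds with some $\chi>0$ for ZFBF with bounded gains, provided that water-filling at each RU serves all of its users with positive probability. To see this, take an event of probability $a>0$ on which the gains and the water-filling rates are bounded away from zero. There, the required power is a smooth function of the rates, and its gradient is a positive multiple of $\one$. Adding $(\bv-\chi\|\bv\|^2\one)/a$ to the rates on this event is thus feasible for large $\chi$ and small $\bv$.
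\end{remark}

\subsubsection{Queueing Model}
As in \cite{Nguyen}, each path has its own queue. The queues start empty and obey
\begin{equation}\label{eq:queue}
q_k^j[t+1]=\bigl[q_k^j[t]+\rho\beta_k^j[t]A_k[t]-r_k^j[t]\bigr]^+ .
\end{equation}
Let $Q[t]\triangleq\|\bq[t]\|_1$ and $\bar Q\triangleq\limsup_T\av{Q}_T$. By Little's law, $\bar Q/\rho$ measures the mean delay. The net inputs of RU $j$ and of the network are
\[
X_j[t]\triangleq\rho\sum_k\beta_k^j[t]A_k[t]-R_j[t],\quad X[t]\triangleq\sum_jX_j[t].
\]
The $X[t]$ are i.i.d.\ with mean $-\eps$ and do not depend on the policy. The \emph{pooled queue} is $W[t+1]=[W[t]+X[t]]^+$, with $W[0]=0$. Since $Q[t+1]\ge[Q[t]+X[t]]^+$, every policy has $Q[t]\ge W[t]$.

The law of $W[t]$ increases stochastically to a stationary law, whose mean we call $Q_\pool(\eps)$. The stationary unused service $I=[-W-X]^+\le B$ has mean $\eps$, and squaring the recursion gives $2\eps Q_\pool=\E\{X^2\}-\E\{I^2\}$ \cite{Kingman}. Hence
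\begin{equation}\label{eq:kingman}
\frac{\E\{X^2\}}{2\eps}-\frac B2\le Q_\pool(\eps)\le\frac{\E\{X^2\}}{2\eps}.
\end{equation}

\subsection{Problem Formulation}
Let $\cF_t$ contain the history before frame $t$ and any private randomness, so that the arrivals and channels of frames $t,t+1,\dots$ are independent of $\cF_t$. A policy is \emph{causal} if $\bbeta[t]$ is $\cF_t$-measurable and the service of frame $t$ is $\cF_{t+1}$-measurable. A \emph{clairvoyant} policy may use all future arrivals and channels. Both kinds may know all statistics.

With $\Delta[t]\triangleq\|\bbeta[t+1]-\bbeta[t]\|_\infty$, the \emph{speed} of a policy is
\[
\mathsf v_p\triangleq\limsup_{T\to\infty}\av{\Delta^p}_T^{1/p}\ \ (1\le p<\infty),\quad
\mathsf v_\infty\triangleq\sup_t\operatorname{ess\,sup}\Delta[t].
\]
Thus $\mathsf v_\infty$ is the largest step and $\mathsf v_1$ is the average step. The speed-limited steering problem is
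\begin{equation}\label{eq:problem}
Q_p^*(\eps,\eta)\triangleq\inf\bigl\{\bar Q:\ \text{causal policies with }\mathsf v_p\le\eta\bigr\}.
\end{equation}
The scheduler has no speed limit.

\begin{remark}
In \cite{Nguyen}, a frame contains several slots and the queues are truncated at zero after each slot. If $r_k^j[t]$ is the total service offered in the frame, then \eqref{eq:queue} holds with ``$\ge$''. Our lower bounds use only this inequality, so they cover that case as well.
\end{remark}

\section{Proposed Steering Algorithm}\label{sec:alg}
\subsection{A Backlog-Dependent Learning Rate}
Let $\cH\subset\mathbb R^N$ be the space of vectors with zero sum, and let $\Pi$ be the orthogonal projection onto it. The \emph{imbalance} is $\bd[t]\triangleq\Pi\bq[t]$. The controller keeps a vector $\bx[t]\in\cH$, which is the drift it applies to the queues. Given a scale $L$, put $\gamma\triangleq1/(12N)$, $\bx[0]=\mathbf0$ and
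\begin{subequations}\label{eq:filter}
\begin{align}
\tau[t]&=L\,(L+Q[t]),\\
\bx[t+1]&=\Bigl(1-\frac{1+\gamma}{\tau[t]}\Bigr)\bx[t]-\frac{\gamma}{\tau[t]^2}\,\bd[t].
\end{align}
\end{subequations}
This is an averaging step like \eqref{eq:RL}, with learning rate $(1+\gamma)/\tau[t]$. It is fastest when the backlog is \emph{small}, because imbalance wastes capacity only when some queue is close to empty.

The next lemma is stated for a general system of queues, since we will also apply it to a single RU.

\begin{lemma}\label{lem:drift}
Let $N\ge1$ queues start empty and obey $\bq[t+1]=[\bq[t]+\bY[t]]^+$, where $\bY[t]$ is $\cF_{t+1}$-measurable and $\|\bY[t]\|_1\le B$, $B\ge1$. Let $\bx[t]$ follow \eqref{eq:filter}. Suppose that $\one^{\mathsf T}\bY[t]=X[t]+\lambda[t]$, where
\begin{itemize}
\item the $X[t]$ are i.i.d., $X[t]$ is independent of $\cF_t$, $|X|\le B$, $\E\{X\}=-\eps<0$ and $\Var(X)\ge\sigma_0^2>0$;
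\item $\lambda[t]\ge0$ and $\E\{\lambda[t]|\cF_t\}\le\delta\le\eps/2$;
\item $\|\E\{\bY[t]|\cF_t\}-\bx[t]\|\le D\eps$.
\end{itemize}
There are positive $L_0,\theta_0,C$, depending only on $(N,B,\sigma_0,D)$, such that for $L_0\le L\le\theta_0/\eps$ we have $\|\bx[t]\|\le1/L$ and
\begin{gather}
\bar Q\le\frac{\E\{X^2\}}{2\eps}+C\Bigl(L+\frac{\delta}{\eps^2}\Bigr),\label{eq:lemQ}\\
\|\bx[t+1]-\bx[t]\|\le L^{-3},\label{eq:lempeak}\\
\limsup_T\av{\|\bx[\cdot+1]-\bx[\cdot]\|}_T\le C\eps L^{-2}.\label{eq:lemavg}
\end{gather}
\end{lemma}
\noindent The proof is in Appendix \ref{app:A}.

\subsection{Overall Algorithm and O-RAN-Based Implementation}
Let $\cH_1\subset\cH$ consist of the vectors with zero sum for each flow, and $\cH_2\subset\cH$ of those with zero sum at each RU. The difference of the unit vectors of two paths lies in $\cH_1$ if they share a flow, and in $\cH_2$ if they share an RU. By connectivity, these differences span $\cH$. We can therefore fix linear maps $\bD_i:\cH\to\cH_i$ with
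\[
\bx=\bD_1\bx-\bD_2\bx,\quad\forall\bx\in\cH .
\]
Algorithm \ref{alg:1} realizes the first part by steering and the second by scheduling. The RIC needs one report of the queue-lengths and one linear update per frame. We take the operating point and the scheduling rules of Assumption \ref{as:2} as known.

\begin{algorithm}[t]
\caption{Steering With a Backlog-Dependent Learning Rate}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $L$ and set $\bx[0]=\mathbf0$.
\FOR{each frame $t=0,1,\dots$}
\STATE \textbf{Flow-split:} $\beta_k^j[t]=\bigl(\mu_k^j+(\bD_1\bx[t])_k^j\bigr)/\bar A_k$.
\STATE \textbf{Scheduler:} RU $j$ applies the rule of Assumption \ref{as:2} with $\bv=(\bD_2\bx[t])^j$.
\STATE \textbf{Update:} Compute $\bx[t+1]$ from \eqref{eq:filter}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis of Speed-Limited Steering}\label{sec:perf}
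Assumptions \ref{as:1} and \ref{as:2} are in force throughout. Define
\begin{equation}\label{eq:Lambda}
\Lambda_p\triangleq\frac1\eps\min\Bigl\{1,\Bigl(\frac{\eps^3}{\eta}\Bigr)^{\frac1{3-1/p}}\Bigr\},
\end{equation}
with $\Lambda_p=1/\eps$ if $\eta=0$. The extreme cases are
\[
\Lambda_\infty=\min\{\eta^{-1/3},1/\eps\},\quad\Lambda_1=\min\{\sqrt{\eps/\eta},1/\eps\}.
\]

\begin{theorem}[Speed--backlog tradeoff]\label{th:1}
There are $c,C>0$ such that, for all $p\in[1,\infty]$, $\eps\in(0,1/2]$ and $\eta\ge0$,
\begin{align}
Q_p^*(\eps,\eta)-Q_\pool(\eps)&\ge c\Lambda_p-C,\label{eq:lower}\\
Q_p^*(\eps,\eta)-Q_\pool(\eps)&\le C\bigl(1+\Lambda_p+\chi\eps^{-2/3}\bigr).\label{eq:upper}
\end{align}
The upper bound is attained by Algorithm \ref{alg:1} or by a fixed split. For $p=\infty$, the lower bound also holds for all clairvoyant policies.
\end{theorem}
\noindent The proof is in Appendix \ref{app:B}. The cube root has a simple interpretation. In $n$ frames, fading creates an imbalance of order $\sqrt n$, while a split with speed $\eta$ can redirect only $\mathcal O(\eta n^2)$ data relative to a fixed split. Imbalances below $\eta^{-1/3}$ thus cannot be corrected, even if they are foreseen. An average budget goes further because fast steering is needed mainly when $Q[t]=\mathcal O(L)$, which is a fraction $\mathcal O(\eps L)$ of the time. For $\chi=0$, an average step of order $\eps$ is both necessary and sufficient for an excess that stays bounded as $\eps\to0$.

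We next identify the exact cost of slower steering. For $\bb\in\cB$, let $X_j^{\bb}[t]$ be the net input of RU $j$ under the fixed split $\bb$, and put
\begin{equation}\label{eq:H}
H_n(\bb)\triangleq\sum_j\E\Bigl\{\max_{0\le i\le n}\sum_{t=0}^{i-1}X_j^{\bb}[t]\Bigr\}.
\end{equation}
Let $H_\infty\triangleq\sup_nH_n$ and $Q_\fix(\eps)\triangleq\min_{\bb\in\cB}H_\infty(\bb)$. For $K=1$, this is exactly the mean backlog of the best fixed split. The splits that can carry the full load form the compact convex set
\[
\cB_0\triangleq\{\bb\in\cB:[\bar A_kb_k^j]_k\in\bar\cC_j,\ \forall j\},
\]
which contains $\bbeta^\circ\triangleq[\mu_k^j/\bar A_k]$. With $\sigma_j(\bb)^2\triangleq\Var(\sum_kb_k^jA_k-R_j)$, define
\begin{align*}
\kappa_\pool&\triangleq\tfrac12\Var\Bigl(\sum\nolimits_kA_k-\sum\nolimits_jR_j\Bigr),\\
\kappa_\fix&\triangleq\tfrac12\min_{\bb\in\cB_0}\Bigl(\sum\nolimits_j\sigma_j(\bb)\Bigr)^2 .
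\end{align*}
The $J$ variables defining the $\sigma_j(\bb)$ have a nonsingular covariance matrix. The triangle inequality for their standard deviations is therefore strict, and $\kappa_\fix>\kappa_\pool$.

\begin{theorem}[Slow splits act as fixed splits]\label{th:2}
Let $p\in[1,\infty]$.
\begin{enumerate}
\item[a)] At every load, $Q_p^*(\eps,0)\ge Q_\fix(\eps)$, with equality if $K=1$.
\item[b)] If $\eps\to0$ and $\eta/\eps^3\to0$, then $\eps Q_p^*(\eps,\eta)\to\kappa_\fix$. Fixed splits achieve this limit.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix \ref{app:C}. The two theorems have the following consequences.

\begin{corollary}[Pooling threshold]\label{cor:1}
For every $p\in[1,\infty]$ and every $\chi\ge0$, as $\eps\to0$,
\[
\eps Q_p^*(\eps,\eta)\to\kappa_\pool\quad\Longleftrightarrow\quad\eta/\eps^3\to\infty .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:kingman}, $\eps Q_\pool\to\kappa_\pool$. By Theorem \ref{th:1}, $\eps(Q_p^*-Q_\pool)\to0$ if and only if $\eps\Lambda_p\to0$. Now use \eqref{eq:Lambda}.
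\end{proof}

\begin{corollary}[Choice of the learning rate]\label{cor:2}
Consider causal policies of the form \eqref{eq:RL}, with deterministic rates $\eta_\beta[t]\in[0,1]$, arbitrary targets $\mathbf f[t]\in\cB$ and an arbitrary scheduler.
\begin{enumerate}
\item[a)] If $\eta_\beta[t]\to0$, then $\bar Q\ge Q_\fix(\eps)$ and $\liminf_{\eps\to0}\eps\bar Q\ge\kappa_\fix$.
\item[b)] If $\eta_\beta[t]\le t^{-a}$ with $0<a\le1$, then for every $t\ge\eps^{-2}$,
\[
\E\{Q[t]-W[t]\}\ge c\min\{t^{a/3},1/\eps\}-C .
\]
\item[c)] If $\eta_\beta[t]\equiv\eta>0$, then the infimum of $\bar Q$ over such policies satisfies \eqref{eq:lower} and \eqref{eq:upper} with $p=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\Delta[t]\le\eta_\beta[t+1]$. In a) this gives $\mathsf v_1=0$, so Theorem \ref{th:2} applies. In b), all steps in $[t/2,t]$ are at most $2t^{-a}$, and the claim is the finite-time bound \eqref{eq:finite} of Appendix \ref{app:B}. In c), the lower bound is immediate. For the upper bound, let $b_0$ be half the smallest entry of $\bbeta^\circ$. The policy built in Appendix \ref{app:B} for the budget $b_0\eta$ keeps all entries of $\bbeta[t]$ at least $b_0$. Hence $\mathbf f[t]=\bbeta[t-1]+(\bbeta[t]-\bbeta[t-1])/\eta$ lies in $\cB$ and reproduces that policy.
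\end{proof}

Corollary \ref{cor:2} does not conflict with the utility and queue bounds of \cite{Nguyen}, which concern the auxiliary queues of the congestion controller. It shows that the convergence conditions on the learning rate carry a separate cost in the physical queues.

\section{An Illustrative Example}\label{sec:ex}
Consider one flow of constant rate and $J$ RUs with i.i.d.\ capacities of variance $\sigma^2$. Then $\chi=0$, $\kappa_\pool=J\sigma^2/2$ and $\kappa_\fix=J^2\sigma^2/2$. With four RUs per user, as in the experiments of \cite{Nguyen}, any vanishing learning rate gives at least four times the optimal heavy-traffic delay. A constant rate as small as $\eps^{5/2}$, with suitable targets, is asymptotically optimal. Table \ref{tab:1} evaluates Theorems \ref{th:1} and \ref{th:2} for this network; no simulation is involved.

\begin{table}[t]
\centering
\caption{Optimal Excess Backlog in the Example as $\eps\to0$}\label{tab:1}
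\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Budget $\eta$ & Largest step ($p=\infty$) & Average step ($p=1$)\\
\hline\hline
$1$ & $\mathcal O(1)$ & $\mathcal O(1)$\\
$\eps$ & $\Theta(\eps^{-1/3})$ & $\mathcal O(1)$\\
$\eps^2$ & $\Theta(\eps^{-2/3})$ & $\Theta(\eps^{-1/2})$\\
$\eps^3$ & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-1})$\\
\hline
$o(\eps^3)$ & \multicolumn{2}{c}{$(1+o(1))\,J(J-1)\sigma^2/(2\eps)$}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have shown that the learning rate of the flow-split limits the delay that traffic steering can achieve. The excess backlog follows a cube-root law in the largest step and a square-root law in the average step, and pooling requires a speed well above $\eps^3$. The learning rate should therefore not be driven to zero with time, but it can safely decrease with the backlog. Three cases remain open: the exact order for curved rate regions when $\Lambda_p\ll\eps^{-2/3}$, the exact constant when $\eta\asymp\eps^3$, and RUs coupled by interference, where the scheduler can itself move capacity between them.

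\appendices
\section{Proof of Lemma \ref{lem:drift}}\label{app:A}
We omit the index $t$, and a prime denotes the value at $t+1$. Take $L\ge L_0=2B$ and $\theta\triangleq\eps L\le\theta_0<1$, where $\theta_0$ will be chosen small. Write $\bq'=\bq+\bY+\bu$, where $\bu\ge0$ is the unused service and $u_iq_i'=0$. Put
\[
U=\one^{\mathsf T}\bu,\quad S=\one^{\mathsf T}\bY,\quad Z=L+Q,\quad z=Z/L\ge1 .
\]
Then $Z'=Z+S+U$ and $-\eps\le\E\{S|\cF_t\}\le-\eps+\delta<0$. Since $|S^2-X^2|\le2B\lambda$ and $2\delta\le\theta_0$, for small $\theta_0$ we have
\begin{equation}\label{eq:S2}
\sigma_0^2/2\le\E\{S^2|\cF_t\}\le\E\{X^2\}+2B\delta .
\end{equation}

\textit{Step 1 (Pathwise bounds).} The vector $\bx'$ is a convex combination of $\bx$ and $-\gamma\bd/((1+\gamma)\tau)$. As $\|\bd\|\le Z$ and $\tau=LZ$, induction gives $\|\bx\|\le\gamma/L$. Hence $\|\bx'-\bx\|\le\gamma(2+\gamma)L^{-3}$, which proves \eqref{eq:lempeak}.

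We use a change of variables familiar from the control of integrator chains \cite{Teel}:
\[
\be\triangleq\bd+\tau\bx,\qquad\zeta\triangleq\|\be\|/Z\le1+\gamma\le2 .
\]
The update \eqref{eq:filter} becomes
\begin{equation}\label{eq:xe}
\bx'=(1-1/\tau)\bx-\gamma\be/\tau^2 .
\end{equation}
From $\bd'=\bd+\Pi\bY+\Pi\bu$ and $\tau'=\tau+L(S+U)$, we obtain
\begin{equation}\label{eq:e}
\be'=\tilde\be+\Pi\bu+LU\bx',\qquad\tilde\be\triangleq\be-\gamma\be/\tau+\bxi,
\end{equation}
where $\bxi\triangleq\Pi\bY-\bx+LS\bx'$. Note that $\|\bxi\|\le2B$ and $\|\tilde\be-\be\|\le3B$. Since $\bx'$ is $\cF_t$-measurable, $\|\E\{\bxi|\cF_t\}\|\le(D+1)\eps$.

\textit{Step 2 (Drift without unused service).} Let
\[
V(\be,Z)\triangleq\|\be\|^6/Z^4,\quad\nabla_{\be}V=6\zeta^4\be,\quad\partial_ZV=-4\zeta^6Z .
\]
On the segment from $(\be,Z)$ to $(\tilde\be,Z+S)$, the last coordinate is at least $Z/2$. The ratio that defines $\zeta$ is thus at most $2\zeta+6B/Z\le7$ there, and the Hessian of $V$ has norm at most $C(\zeta^4+z^{-4})$. Taylor's formula and $\eps Z=\theta z$ give
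\begin{align}
&\E\{V(\tilde\be,Z+S)|\cF_t\}-V(\be,Z)\nonumber\\
&\qquad\le-6\gamma z\zeta^6+C\theta z\zeta^5+C\zeta^4+Cz^{-4}\nonumber\\
&\qquad\le-4\gamma z\zeta^6+C\theta^6z+Cz^{-2}.\label{eq:free}
\end{align}
The last line follows from Young's inequality, applied to $\theta\zeta^5$ and to $\zeta^4=(z\zeta^6)^{2/3}(z^{-2})^{1/3}$.

\textit{Step 3 (Unused service).} The function $V$ is convex, since it is the square of the perspective $Z\|\be/Z\|^3$ of a nonnegative convex function. As $\partial_ZV\le0$, \eqref{eq:e} gives
\[
V(\be',Z')-V(\tilde\be,Z+S)\le6\zeta'^4\,\be'^{\mathsf T}(\Pi\bu+LU\bx').
\]
If $u_i>0$, then $q_i'=0$ and $d_i'=-Q'/N$. Together with $\tau'\|\bx'\|\le\gamma Z'$ and $\|\be'\|\le2Z'$, this yields
\[
\be'^{\mathsf T}(\Pi\bu+LU\bx')\le(-Q'/N+3\gamma Z')\,U .
\]
Suppose that $U>0$ and $Q'\ge L$. Then $Z'\le2Q'$, so the right side is at most $-Q'U/(2N)$. Also $\zeta'\ge Q'/(NZ')-\gamma\ge1/(4N)$. If instead $Q'<L$, the right side is at most $LU$, and $\zeta'\le2$. In all cases,
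\begin{equation}\label{eq:idle}
V(\be',Z')-V(\tilde\be,Z+S)\le-cQ'U+CLU .
\end{equation}
We sum \eqref{eq:free} and \eqref{eq:idle} over $t<T$. Since $V\ge0$ and $V$ starts at zero,
\begin{equation}\label{eq:sumV}
\av{z\zeta^6+Q'U}_T\le C\av{\theta^6z+z^{-2}+LU}_T .
\end{equation}

\textit{Step 4 (Time spent at small backlog).} The function $h(Z)=-(Z/L)^{3/5}$ is decreasing, with second derivative $\frac6{25}L^{-2}z^{-7/5}$. Its slope is at least $-C/L$ on $[L/2,\infty)$. By $\E\{S|\cF_t\}<0$ and \eqref{eq:S2},
\[
\E\{h(Z')-h(Z)|\cF_t\}\ge cL^{-2}z^{-7/5}-CL^{-1}\E\{U|\cF_t\}.
\]
As $h(Z[T])\le h(Z[0])$, summation gives $\av{z^{-7/5}}_T\le CL\av U_T$. Moreover, $\av U_T\le\eps+\E\{Q[T]\}/T$ and $z^{-2}\le z^{-7/5}$. Combining these with \eqref{eq:sumV},
\begin{align}
\Xi_T&\triangleq\av{z\zeta^6+Q'U+z^{-7/5}}_T\nonumber\\
&\le C\bigl(\theta+\theta^5\eps\av Q_T+L\,\E\{Q[T]\}/T\bigr).\label{eq:Xi}
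\end{align}

\textit{Step 5 (Backlog).} Squaring $Q'-U=Q+S$ gives $Q'^2-Q^2\le2QS+S^2+2Q'U$. Therefore
\begin{equation}\label{eq:square}
\frac{\E\{Q[T]^2\}}T+2(\eps-\delta)\av Q_T\le\E\{X^2\}+2B\delta+2\Xi_T .
\end{equation}
We have $2(\eps-\delta)\ge\eps$. For small $\theta_0$, the term $\theta^5\eps\av Q_T$ from \eqref{eq:Xi} can be absorbed on the left, which leaves
\[
\frac{\E\{Q[T]^2\}}T+\frac\eps2\av Q_T\le C+CL\frac{\E\{Q[T]\}}T .
\]
It follows that $\E\{Q[T]\}=\mathcal O(\sqrt T)$, and then that $\bar Q\le C/\eps$. Now \eqref{eq:Xi} gives $\limsup_T\Xi_T\le C\theta$. Inserting both bounds in \eqref{eq:square}, we get $2\eps\bar Q\le\E\{X^2\}+C\delta/\eps+C\eps L$, which is \eqref{eq:lemQ}.

\textit{Step 6 (Average step).} By \eqref{eq:xe}, $\|\bx'\|\le\|\bx\|-\|\bx\|/\tau+\gamma\|\be\|/\tau^2$. Since $\bx[0]=\mathbf0$, summation gives $\av{\|\bx\|/\tau}_T\le\gamma\av{\|\be\|/\tau^2}_T$. Using \eqref{eq:xe} again,
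\[
\av{\|\bx'-\bx\|}_T\le2\gamma\av{\|\be\|/\tau^2}_T=2\gamma L^{-3}\av{\zeta/z}_T .
\]
Finally, $\zeta/z=(z\zeta^6)^{1/6}(z^{-7/5})^{5/6}\le z\zeta^6+z^{-7/5}$. The last average is thus at most $\Xi_T$, and \eqref{eq:lemavg} follows. \hfill$\square$

\section{Proof of Theorem \ref{th:1}}\label{app:B}
\subsection{Upper Bound}
Take $L=C_1(1+\Lambda_p+\chi\eps^{-2/3})$ with a large constant $C_1$. As $\|\bx[t]\|\le1/L$ by Step 1 above, Algorithm \ref{alg:1} is well defined and has $\bbeta[t]\ge\bbeta^\circ/2$. Put $Y_k^j=\rho\beta_k^jA_k-r_k^j$ and $\lambda=\sum_j(R_j-\sum_kr_k^j)\ge0$. Assumption \ref{as:2} gives $\E\{\lambda|\cF_t\}\le\delta\triangleq C\chi/L^2$. For large $C_1$, we have $\delta\le\eps/2$ and $\delta/\eps^2\le L$. Furthermore,
\[
\E\{\bY|\cF_t\}=\bx-\eps(\bmu+\bD_1\bx)+\mathbf l,
\]
where $\mathbf l\ge0$, $\|\mathbf l\|_1\le\delta$ and $\|\bmu+\bD_1\bx\|_1=1$. The hypotheses of Lemma \ref{lem:drift} thus hold with $D=2$ and $\sigma_0^2=\Var(\sum_jR_j)$.

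Suppose that $\eps L\le\theta_0$. Then \eqref{eq:lemQ} and \eqref{eq:kingman} give $\bar Q\le Q_\pool+CL$. By \eqref{eq:lempeak} and \eqref{eq:lemavg},
\[
\mathsf v_p\le\mathsf v_\infty^{1-1/p}\mathsf v_1^{1/p}\le C\eps^{1/p}L^{-(3-1/p)} .
\]
Here $\Lambda_p<1/\eps$, so $\Lambda_p^{3-1/p}=\eps^{1/p}/\eta$. Hence $\mathsf v_p\le C\eta/C_1^2\le\eta$.

If $\eps L>\theta_0$, we keep $\bx\equiv\mathbf0$, so the split is fixed. Queue $(k,j)$ then has bounded i.i.d.\ increments with mean $-\eps\mu_k^j$. The upper bound in \eqref{eq:kingman}, applied to each queue, gives $\bar Q\le C/\eps\le CL/\theta_0$. This proves \eqref{eq:upper}.

\subsection{Lower Bound}
We show that data are often left behind when the pooled queue empties, and that this excess lasts through the following busy period. By \eqref{eq:queue},
\begin{equation}\label{eq:Qin}
Q[s]\ge\sum_j\max_{0\le t\le s}\sum_{v=t}^{s-1}X_j[v].
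\end{equation}
For $p<\infty$, let $\underline Q[s]$ be the right side. If the steps have deterministic limits, as for $p=\infty$, let $\underline Q[s]$ be the minimum of the right side over all split sequences that obey these limits. This minimum depends only on the arrivals and channels before frame $s$, even if the policy is clairvoyant. In both cases, $0\le\underline Q[s]\le Q[s]$, and $(\underline Q[s],W[s])$ is independent of $X[s],X[s+1],\dots$ Put
\[
g_s\triangleq\E\bigl\{\underline Q[s]\,\mathbb I\{W[s]=0\}\bigr\}.
\]
Let $\ell$ be an integer with $\ell_0\le\ell\le1/(4\eps)$, where $\ell_0\ge B$ is a large constant.

\textit{Step 1 (The pooled queue is often short).} Let $W$ be stationary, let $W'=W+X+I$ be its next value, and let $\phi(w)=\frac12([\ell-w]^+)^2$. Since $W'=0$ when $I>0$, we have $\phi(W+X)-\phi(W')\ge\ell I$. Taking expectations and using Taylor's formula,
\[
\eps\ell\le\E\{\phi(W+X)-\phi(W)\}\le\bigl(\eps\ell+\tfrac{B^2}2\bigr)\Pro(W\le2\ell).
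\]
As $W[t]$ is stochastically smaller than $W$, we obtain $\Pro(W[t]\le2\ell)\ge c\eps\ell$ for all $t$.

\textit{Step 2 (A fading pattern that defeats every slow split).} Consider a block of $n=3\ell^2$ frames starting at $t$. With $\Gamma=33J+4$, define on $[0,3]$
\[
\psi_1(a)=\Gamma\min\{a,1\},\quad\psi_2(a)=-\psi_1(a)-7[a-2]^+,
\]
and $\psi_j=0$ for $j>2$. Let $E_t$ be the event that $W[t]\le2\ell$ and, for all $0\le i\le n$,
\begin{multline*}
\sum_k\Bigl|\sum_{v=t}^{t+i-1}(A_k[v]-\bar A_k)\Bigr|\\
+\sum_j\Bigl|\sum_{v=t}^{t+i-1}(\bar R_j-R_j[v])-\ell\psi_j(i/\ell^2)\Bigr|\le\ell .
\end{multline*}
By Donsker's theorem \cite{Billingsley}, the two rescaled random walks converge to independent Brownian motions. The first stays near zero with positive probability. The second is nondegenerate, so it stays near $[\psi_j]_j$ with positive probability. The displayed condition does not involve $\eps$ and is independent of $W[t]$. For large $\ell_0$, Step 1 therefore gives
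\begin{equation}\label{eq:Et}
\Pro(E_t)\ge c_1\eps\ell,\qquad0<c_1\le1 .
\end{equation}

On $E_t$, the sum of $X$ over any interval within the first $2\ell^2$ frames is at most $2\ell$, so $W[t+2\ell^2]\le4\ell$. Its sum over the last $\ell^2$ frames is at most $-5\ell$. The pooled queue thus leaves at least $\ell$ units of service unused in those frames, and at most $B$ in each. Consequently, $W[s]=0$ for at least $\ell/B$ times $s\in(t+2\ell^2,t+n]$.

Suppose in addition that $\Theta_t\triangleq\sum_{v=t}^{t+n-1}\Delta[v]\le1/(3B\ell)$. Replacing the split by $\bbeta[t]$ throughout the block then changes the input of any RU, over any interval, by at most $nB\Theta_t\le\ell$. Let $\omega_j\triangleq\bar R_j-\rho\sum_k\bar A_k\beta_k^j[t]$, so that $\sum_j\omega_j=\eps$. For $0\le i\le i'\le n$,
\begin{multline}\label{eq:input}
\sum_{v=t+i}^{t+i'-1}X_j[v]\ge-\omega_j(i'-i)\\
+\ell\bigl(\psi_j(i'/\ell^2)-\psi_j(i/\ell^2)\bigr)-3\ell .
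\end{multline}
Fix $i'\in(2\ell^2,n]$. There are two cases.
\begin{itemize}
\item Some $\omega_j\le-11/\ell$. For this $j$ and $i=\ell^2$, the right side of \eqref{eq:input} is at least $11\ell-7\ell-3\ell=\ell$.
\item All $\omega_j>-11/\ell$. Then $\omega_1\le11J/\ell$. For $j=1$ and $i=0$, the right side is at least $(-33J+\Gamma-3)\ell=\ell$.
\end{itemize}
On $E_t$, the right side of \eqref{eq:Qin} is therefore at least $\ell$ throughout $(t+2\ell^2,t+n]$, for \emph{every} split sequence with $\Theta_t\le1/(3B\ell)$.

\textit{Step 3 (The speed budget).} Choose $\ell=\lfloor c_2\Lambda_p\rfloor$ with $c_2=c_1/(18B)$. If $\ell<\ell_0$, then \eqref{eq:lower} follows from $Q\ge W$. Otherwise $\ell$ lies in the range above, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:budget}
9B\ell^3\eta\le\tfrac12c_1(\eps\ell)^{1/p}.
\end{equation}
For $p=\infty$, every admissible sequence has $\Theta_t\le n\eta\le1/(3B\ell)$. By Step 2, each block satisfies
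\begin{equation}\label{eq:block}
\frac1n\sum_{s=t+1}^{t+n}g_s\ge\frac1n\cdot\frac{\ell^2}B\,\Pro(E_t)\ge c\eps\ell .
\end{equation}
For $p<\infty$, we use $\Theta_t^p\le n^{p-1}\sum_v\Delta[v]^p$ and Markov's inequality. Over the blocks $t=0,n,2n,\dots$, the upper long-run average of $\Pro(\Theta_t>1/(3B\ell))$ is at most $(9B\ell^3\eta)^p$. By \eqref{eq:budget}, this is at most $c_1\eps\ell/2$, which is half of the bound in \eqref{eq:Et}. Thus, for every $p$,
\begin{equation}\label{eq:gavg}
\liminf_{T\to\infty}\frac1T\sum_{s<T}g_s\ge c\eps\ell .
\end{equation}

\textit{Step 4 (The excess persists).} If $W[v+1]>0$, then $W[v+1]=W[v]+X[v]$, while $Q[v+1]\ge Q[v]+X[v]$. So $Q-W$ does not decrease in that frame. If $s$ is the last zero of $W$ up to time $t$, it follows that $Q[t]-W[t]\ge\underline Q[s]$.

Let $S_i=\sum_{v<i}X[v]$ and $\pi_m=\Pro(S_1>0,\dots,S_m>0)$, with $\pi_0=1$. Decomposing according to $s$ and using independence, we get for $t\ge m$
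\[
\E\{Q[t]-W[t]\}\ge\sum_{s\le t}g_s\pi_{t-s}\ge\pi_m\sum_{s=t-m+1}^tg_s .
\]
Take $m=\lfloor1/(2\eps^2)\rfloor$, so that $m\ge2n$. For $M_m=\max_{0\le i\le m}S_i$, Kac's identity \cite{Spitzer} states that $\E\{M_m-M_{m-1}\}=\E\{[S_m]^+\}/m$. The increment $M_m-M_{m-1}$ is at most $B$. By time reversal, it is positive with probability $\pi_m$. Since $\eps\le1/(4\ell_0)$ is small, the central limit theorem gives $\E\{[S_m]^+\}\ge c/\eps$. Hence $m\pi_m\ge c/\eps$, and
\begin{equation}\label{eq:persist}
\E\{Q[t]-W[t]\}\ge\frac c\eps\cdot\frac1m\sum_{s=t-m+1}^tg_s .
\end{equation}
Averaging over $t$ and using \eqref{eq:gavg} gives $\bar Q-Q_\pool\ge c\ell$, which proves \eqref{eq:lower}.

The argument also gives a finite-time bound. Suppose that $t\ge\eps^{-2}$ and that the steps in $[t/2,t]$ are limited to $\eta$. The window in \eqref{eq:persist} lies in that interval, and disjoint blocks satisfying \eqref{eq:block} cover at least half of it. Therefore
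\begin{equation}\label{eq:finite}
\E\{Q[t]-W[t]\}\ge c\min\{\eta^{-1/3},1/\eps\}-C .
\end{equation}
\hfill$\square$

\section{Proof of Theorem \ref{th:2}}\label{app:C}
\textit{Step 1 (Freezing the split).} Define the overload of a split by
\[
O_\eps(\bb)\triangleq\sum_j\min_{\mathbf m\in\bar\cC_j}\sum_k[\rho\bar A_kb_k^j-m_k]^+ .
\]
It is continuous in $(\eps,\bb)$, and $O_0(\bb)=0$ exactly when $\bb\in\cB_0$. Consider a causal policy with $\mathsf v_p\le\eta$, and hence $\mathsf v_1\le\eta$. Fix any $n\ge1$, and let $\Theta_t=\sum_{v=t}^{t+n-1}\Delta[v]$. Replacing the split by $\bbeta[t]$ in frames $t,\dots,t+n-1$ changes the inputs of all queues by at most $JBn\Theta_t$ in total. We claim that
\begin{multline*}
\E\{Q[t+n]+JBn\Theta_t\,|\,\cF_t\}\\ \ge\max\{H_n(\bbeta[t]),\,nO_\eps(\bbeta[t])\}.
\end{multline*}
The first bound follows from \eqref{eq:Qin} and time reversal, because $\bbeta[t]$ is $\cF_t$-measurable. For the second, each queue is at least the positive part of its net input over these frames. We apply Jensen's inequality and note that $\frac1n\sum_v\E\{\br^j[v]|\cF_t\}\in\bar\cC_j$. Averaging the claim over $t$ gives
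\begin{equation}\label{eq:freeze}
Q_p^*(\eps,\eta)\ge\min_{\bb\in\cB}\max\{H_n(\bb),nO_\eps(\bb)\}-JBn^2\eta .
\end{equation}

If continuous functions on a compact set increase to a limit, their minima increase to the minimum of the limit. With $\eta=0$ and $n\to\infty$, \eqref{eq:freeze} therefore gives the inequality in a). For $K=1$, the best fixed split attains it.

\textit{Step 2 (Lower bound in b).} We have $O_\eps(\bbeta^\circ)=0$. Applying \eqref{eq:kingman} to each RU gives $\eps H_\infty(\bbeta^\circ)\le C_2$ for a constant $C_2$. Fix $h\ge C_2$ and take $n=\lceil h/\eps^2\rceil$. Then $\eps n^2\eta\to0$.

Let $\bb_\eps$ attain the minimum in \eqref{eq:freeze}. Comparison with $\bbeta^\circ$ gives $O_\eps(\bb_\eps)\le\eps$. Define $\by_\eps$ by $\E\{X_j^{\bb_\eps}\}=-\eps y_{\eps,j}$. Since $O_\eps(\bb_\eps)\ge\eps\sum_j[-y_{\eps,j}]^+$, this vector lies in the compact set
\[
\mathcal Y=\Bigl\{\by:\sum\nolimits_jy_j=1,\ \sum\nolimits_j[-y_j]^+\le1\Bigr\}.
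\]
Every sequence $\eps\to0$ thus has a subsequence along which $(\bb_\eps,\by_\eps)\to(\bb,\by)\in\cB_0\times\mathcal Y$. Along it, Donsker's theorem and Fatou's lemma give
\[
\liminf\eps H_n(\bb_\eps)\ge\sum_j\E\Bigl\{\sup_{0\le s\le h}\bigl(\sigma_j(\bb)\mathsf B_s-y_js\bigr)\Bigr\},
\]
where $\mathsf B$ is a standard Brownian motion. Call the right side $G_h(\bb,\by)$. We have shown that $\liminf\eps Q_p^*\ge\min_{\cB_0\times\mathcal Y}G_h$.

The function $G_h$ is continuous. As $h\to\infty$, it increases to $\sum_j\sigma_j(\bb)^2/(2y_j)$ if all $y_j>0$, and to $+\infty$ otherwise. By the Cauchy--Schwarz inequality and $\sum_jy_j=1$, the limit is at least $\frac12(\sum_j\sigma_j(\bb))^2\ge\kappa_\fix$. The fact about increasing minima now gives $\liminf\eps Q_p^*\ge\kappa_\fix$.

\textit{Step 3 (Upper bound in b).} Let $\bb^*\in\cB_0$ attain $\kappa_\fix$. Fix $a\in(0,1)$ and put $\bb=(1-a)\bb^*+a\bbeta^\circ\in\cB_0$. All entries of $\bb$ are positive. The inequalities $\sum_k\bar A_kb_k^j\le\bar R_j$ are equalities, since both sides sum to one over $j$.

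Let $y_j=\sigma_j(\bb)/\sum_i\sigma_i(\bb)$. Choose $\bx^\circ\in\cH$ whose sum at RU $j$ is $\bar R_j-y_j$. The vector $\bD_1\bx^\circ$ has the same sums at the RUs. For small $\eps$, the fixed split with entries
\[
b_k^j+\eps(\bD_1\bx^\circ)_k^j/(\rho\bar A_k)
\]
is therefore feasible, and it gives $\E\{X_j\}=-\eps y_j$.

At RU $j$, combine a scheduling rule of mean $[\bar A_kb_k^{*j}]_k$ and the rule of Assumption \ref{as:2} for $\bv/a$, with weights $1-a$ and $a$. The resulting mean service is $[\bar A_kb_k^j]_k+\bv-(\chi/a)\|\bv\|^2\one$. Let each RU run its own copy of \eqref{eq:filter} on its own queues, with $L=\eps^{-2/3}$ and $\bv=-\bx[t]$. For small $\eps$, Lemma \ref{lem:drift} applies to RU $j$ with $X_j$ in place of $X$, $\eps y_j$ in place of $\eps$, a constant $D$, and $\delta=\mathcal O(\eps^{4/3})$. Its mean backlog is thus at most $\E\{X_j^2\}/(2\eps y_j)+\mathcal O(\eps^{-2/3})$. Summing over $j$,
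\[
\limsup_{\eps\to0}\eps Q_p^*\le\sum_j\frac{\sigma_j(\bb)^2}{2y_j}=\frac12\Bigl(\sum_j\sigma_j(\bb)\Bigr)^2 .
\]
Letting $a\to0$ completes the proof. \hfill$\square$

\end{document}
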